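\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hspace*{\fill}$\nabla$\medskip}

\begin{document}
\title{\bf Worst-Case Transients of Discrete-Time Adaptive State Tracking
with a Normalized Gradient Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the peak tracking error of the normalized gradient
adaptive controller for a matched, noise-free plant $x(t+1)=Ax(t)+Bu(t)$ of
fixed order, in terms of the size $\Delta$ of the initial parameter error.
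In continuous time, the Lyapunov design keeps the peak of order $\Delta$. In
discrete time, logarithmic Lyapunov functions give only the bound
$\exp(C\Delta^2)$. We prove that this bound is attained, up to the constant
$C$, for generic controllable reference models which have at least three
inputs, or two inputs and a real eigenvalue. This happens on plants whose
input gain is the one assumed by the adaptive law. For controllable
single-input models of order $n\geq2$, the worst-case peak is at least
$\exp(c\Delta\ln\Delta)$, and this is its exact order for $n=2$. In all these
cases, the adaptive system has no radially unbounded polynomial Lyapunov
function. We also prove the lower bound $\exp(c\Delta\ln\Delta)$ for Tao's
filtered direct scheme on a first-order plant.
\end{abstract}

\section{Introduction}
Adaptive state tracking control makes the state of an uncertain plant follow
that of a reference model. In continuous time, its classical solution
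\cite{na89}, \cite{t03} rests on a Lyapunov function which is quadratic in
the tracking error $e(t)$ and in the parameter error. Besides stability, this
function gives a transient guarantee: if the system starts from rest with a
parameter error of size $\Delta$, then $|e(t)|\leq C\Delta$ for all $t$.

Tao \cite{t23} solved the discrete-time problem with gradient algorithms and
a small gain analysis, and asked whether the Lyapunov method can also be
carried over. Some substitutes for the quadratic function are known.
Functions with a logarithmic term were used by Johansson \cite{j89} and by
Akhtar and Bernstein \cite{ab05}. For the normalized gradient law
\cite{grc80}, such a function gives $|e(t)|\leq\exp(C\Delta^2)$. Other
transient guarantees include convolution bounds on compact parameter sets
\cite{sm21} and regret bounds for mirror descent laws \cite{bm26}.

\medskip
However, these are upper bounds. They do not tell whether the gap between
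$C\Delta$ and $\exp(C\Delta^2)$ belongs to the adaptive system or to its
analysis. Lower bounds which hold for all controllers, such as that of Chen
and Hazan \cite{ch21}, are exponential in the plant order. They cannot decide
the question, because at a fixed order the orthogonalized projection
algorithm \cite{gs84} makes a bounded number of prediction errors, and so has
a peak polynomial in $\Delta$. We know of no earlier lower bound which is
exponential in $\Delta$ at a fixed order.

In this paper, we show that the gap belongs to the adaptive system. Let
$\cE(\Delta)$ be the worst-case peak error of the normalized gradient law,
from rest and with $|r(t)|\leq1$, for a controllable reference model. Our
results are as follows.
\begin{enumerate}
\item[(i)] For generic reference models with at least three inputs, or with
two inputs and a real eigenvalue, $\ln\cE(\Delta)$ has the exact order
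$\Delta^2$ when the plant input gain is the one assumed by the law
(Theorem \ref{main}).
\item[(ii)] For every single-input model of order $n\geq2$,
$\ln\cE(\Delta)\geq c\Delta\ln\Delta$. This is the exact order for $n=2$
(Theorems \ref{silow} and \ref{siup}).
\item[(iii)] In both cases, no radially unbounded polynomial Lyapunov
function exists. In case (i), the logarithmic Lyapunov function gives the
best possible order of $\ln|e(t)|$ (Corollary \ref{lyap}).
\end{enumerate}

The cause is that the law normalizes by the whole state vector. A very small
state component is then almost invisible to it, while a large parameter error
lets that component drive the plant. In case (i), an exactly modeled plant
thus behaves, for a time of order $\Delta^2$, like a plant with destabilizing
unmodeled dynamics. The simplest limit system which arises is the
undermodeled adaptive loop of Mareels and Bitmead \cite{mb86}. To treat every
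plant order, we construct growing periodic solutions by a degree argument,
and follow them by a method which is due to Neishtadt \cite{n87} (see Baesens
\cite{b95} for maps).

\medskip
In Section 2, we formulate the problem and derive the upper bound. In Section
3, we treat single-input systems, including the filtered direct scheme of
\cite{t23}. In Section 4, we prove the main result, for multi-input systems,
and apply the bounds to the Lyapunov method.

\section{Adaptive State Tracking Control}
In this section, we state the transient problem and examine what a Lyapunov
analysis provides. We write $|\cdot|$ for the Euclidean or Frobenius norm,
and $x^+$ for $x(t+1)$. The symbols $c$ and $C$ denote positive constants
which do not depend on $\Delta$.

\subsection{Problem Formulation}
Consider the plant and the reference model system
\begin{equation}
x^+=Ax+Bu,\qquad x_m^+=A_mx_m+B_mr,
\end{equation}
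with $x,x_m\in\R^n$ and $u,r\in\R^M$. Throughout the paper, $A_m$ is stable,
$B_m$ has rank $M$, and $(A_m,B_m)$ is controllable. The control law is
\begin{equation}
u=K_1^Tx+K_2r=\Theta^T\omega,\qquad \omega=[x^T,r^T]^T.
\end{equation}

\begin{description}
\item[] {\bf Assumption (A1)}: $A+BK_1^{*T}=A_m$ and $BK_2^*=B_m$, for some
$K_1^*$ and some nonsingular $K_2^*$.
\item[] {\bf Assumption (A2)}: For a known matrix $S_p$, the matrix
$H=K_2^{*-1}S_p^T$ is symmetric and $0<H\leq I$.
\end{description}
Assumption (A2) is the usual continuous-time condition that $K_2^*S_p$ be
symmetric and positive definite, together with a bound on the gain.

\medskip
{\bf Error model}. With $e=x-x_m$, $\tilde\Theta=\Theta-[K_1^{*T},K_2^*]^T$
and $X=K_2^{*-1}\tilde\Theta^T$, we have
\begin{equation}
x^+=A_mx+B_m(r+\epsilon),\qquad e^+=A_me+B_m\epsilon,\qquad
\epsilon=X\omega.
\label{err}
\end{equation}
Thus $\epsilon(t)$ is known as soon as $x(t+1)$ has been measured.

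\medskip
{\bf Adaptive law}. The normalized gradient law is
\begin{equation}
\Theta^+=\Theta-\frac{\Gamma\omega\,\epsilon^TS_p}{m^2},\qquad
m^2=1+\omega^TG\omega,
\label{law}
\end{equation}
where $\Gamma$ and $G$ are symmetric and $0<\Gamma<2G$. It gives
$X^+=X-H\epsilon\,\omega^T\Gamma/m^2$.

\medskip
{\bf Worst-case transient}. Our object of study is
\begin{equation}
\cE(\Delta)=\sup\big\{|e(t)|:\ t\geq0,\ x(0)=x_m(0)=0,\
|\tilde\Theta(0)|\leq\Delta,\ |r(\cdot)|\leq1\big\},
\end{equation}
as $\Delta\to\infty$, with $A_m$, $B_m$, $K_2^*$, $S_p$, $\Gamma$ and $G$
fixed. It does not depend on $K_1^*$.

\subsection{Lyapunov Analysis}
We first adapt the logarithmic construction of \cite{j89}, \cite{ab05}. For
$W=\tr[H^{-1}X\Gamma^{-1}X^T]$,
\[
W^+-W=-\frac{2|\epsilon|^2}{m^2}
+\frac{\epsilon^TH\epsilon\;\omega^T\Gamma\omega}{m^4}
\leq-c\,\frac{|\epsilon|^2}{m^2}.
\]
Let $A_m^TPA_m-P=-2I$ and $U=e^TPe$, so that
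$U^+\leq U-|e|^2+C|\epsilon|^2$. For given bounds on $r$ and $x_m$, we have
$m^2\leq C(1+U)$. Hence, for some $\kappa>0$,
\[
\frac{1+U^+}{1+U}\leq1-\frac{|e|^2}{1+U}+\kappa(W-W^+).
\]
Taking logarithms, we obtain:

\begin{prop}\label{upper}
The function $V=\ln(1+e^TPe)+\kappa W$ satisfies
$V^+-V\leq-|e|^2/(1+e^TPe)$. Hence all signals are bounded, $e(t)\to0$,
$|X(t)|\leq C|X(0)|$, and $\ln\cE(\Delta)\leq C\Delta^2$ for $\Delta\geq1$.
\end{prop}

If the two errors enter $V$ through separate terms, then no adaptive law
avoids the logarithm. In particular, the quadratic function proposed in
\cite[Remark 3.2]{t23} is excluded.

\begin{prop}\label{sep}
Let $n\geq2$ and $V=\Psi_1(e^TPe)+\Psi_2(W(\tilde\Theta))$, where $P>0$, $W$
is any positive definite quadratic form, and $\Psi_1,\Psi_2$ are strictly
increasing. Let $x_m=r=0$ and $K_2(0)=K_2^*$. Suppose that some rule computes
$\Theta(1)$ from the measured signals so that $V(1)\leq V(0)$, for all
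$K_1^*$ and $x(0)$. Then $\Psi_1(U)\leq C\ln U$ and $\Psi_2(W)\geq cW$ for
large $U$ and $W$.
\end{prop}
\pf Fix $\bar x\neq0$, and fix $\bar u$ so large that $e^TPe$ at least
doubles in one step when $x(0)\in\R\bar x$ and $\tilde K_1^T\bar x=\bar u$.
The errors with $\tilde K_1^T\bar x=\bar u$ and $\tilde K_2=0$ form an affine
space of positive dimension. All of them produce the same data, and hence the
same increment $g$ of $\Theta$.

Let $\Theta_0$ minimize $W$ on this space, with value $w_0>0$. For any
$w\geq0$, choose $\Theta_0\pm N$ in the space with $W(N)=w$, so that
$W(\Theta_0\pm N)=w_0+w$. By the parallelogram identity,
$W(\Theta_0+g\pm N)\geq w$ for one of the two signs. Therefore
\[
\Psi_1(2U)-\Psi_1(U)\leq\Psi_2(w+w_0)-\Psi_2(w)\qquad
\mbox{for all } U>0,\ w\geq0.
\]
The supremum of the left side is thus finite and positive, and it is a lower
bound for the right side. Summation gives both claims. \epf

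This leaves open whether a Lyapunov function of another form gives a better
bound. To decide that, we need the trajectories themselves.

\subsection{A Reduced Error Model}
Our lower bounds concern plants with $H=hI$, which is no restriction when
$M=1$. Replacing $\Gamma$ by $h\Gamma$, we take $H=I$ from now on.

For a fixed $\beta\in\R^M$, the law (\ref{law}) preserves the form
$X=\beta\theta^T$, with $\theta^+=\theta-\Gamma\omega\ve/m^2$ and
$\ve=\theta^T\omega$. Write $\theta=[k^T,l^T]^T$ with $k\in\R^n$, and let
$\Gamma_x$ and $G_x$ be the leading $n\times n$ blocks of $\Gamma$ and $G$.
When $r=0$, we have
\begin{equation}
x^+=A_mx+B_m\beta\,\ve,\qquad
k^+=k-\frac{\Gamma_xx\,\ve}{1+x^TG_xx},\qquad \ve=k^Tx.
\label{red}
\end{equation}
A change of state basis preserves (\ref{red}). It transforms $\Gamma_x$ and
$G_x$ as quadratic forms, so $\Gamma_x<2G_x$ in every basis. The next lemma
shows that solutions of (\ref{red}) can be started from rest.

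\begin{lem}\label{rest}
Let $C_0^{-1}\leq|\beta|\leq C_0$, and let $\bar x$ be reachable from $0$ in
$n$ steps for the pair $(A_m,B_m\beta)$, with inputs $|v_t|\leq C_0$. Let
$|\bar k|\leq D$ with $D\geq1$. Then there are $\theta(0)$ with
$|\theta(0)|\leq CD$, and a reference with $|r|\leq1$ and $r(t)=0$ for
$t\geq n$, such that $x(0)=0$ leads to $x(n)=\bar x$ and $k(n)=\bar k$. The
constant $C$ depends only on $C_0$ and the design.
\end{lem}
\pf Put $r=\beta r_0$ with $r_0=(v_t-k^Tx)/(1+l^T\beta)$ for $t<n$. Then
$r_0+\ve=v_t$, so $x(n)=\bar x$. A step with $|r|\leq1$ has $|\ve|\leq2C_0$,
and changes $\theta$ by at most a constant $C_1$.

Let $\bar\theta=[\bar k^T,LD\beta^T]^T$ and
$|\theta(0)-\bar\theta|\leq nC_1$. If the constant $L$ is large, induction
gives $|\theta(t)-\bar\theta|\leq2nC_1$ and $|r(t)|\leq1$ for $t<n$. Hence
$\theta(0)\mapsto\bar\theta+\theta(0)-\theta(n)$ maps the ball of radius
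$nC_1$ about $\bar\theta$ continuously into itself. By Brouwer's theorem it
has a fixed point, for which $\theta(n)=\bar\theta$. \epf

\section{Transients of Single-Input Systems}
In this section, $M=1$, $\beta=1$ and $B_m=b_m$. We derive a lower bound for
all $n\geq2$, show that it is exact for $n=2$, and then consider the filtered
direct scheme of \cite{t23}.

\subsection{Lower Bound}
{\bf Scaled error model}. We use controllable canonical coordinates, in which
$x_1^+=(f+k)^Tx$ and $x_{i+1}^+=x_i$. Let $\Gamma_{ij}$ and $G_{ij}$ be the
entries of $\Gamma_x$ and $G_x$. For a small $\delta>0$, define
\[
\sigma_i=\frac{\delta x_i}{x_{i+1}},\qquad p=\delta k_1,\qquad
\tau=\frac1{x_1^2},\qquad
s_j=\delta^2\Big(k_j-\frac{\Gamma_{j1}}{\Gamma_{11}}k_1\Big),\quad j\geq2.
\]
Suppose that $1/2\leq|\sigma_i|\leq2$, and that $p$, $\tau$ and $s_j$ are
bounded. Then $x/x_1=[1,\delta/\sigma_1,O(\delta^2),\ldots]^T$, and
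(\ref{red}) becomes
\begin{equation}
\begin{aligned}
\sigma_1^+&=p+\frac{s_2}{\sigma_1}+O(\delta),&\qquad
p^+&=p-\mu\Big(p+\frac{s_2}{\sigma_1}\Big)+O(\delta+\tau),\\
\sigma_{i+1}^+&=\sigma_i,\quad
\tau^+=\frac{\delta^2\tau}{(\sigma_1^+)^2},&
s_j^+&=s_j+O(\delta^2),
\end{aligned}
\label{sis}
\end{equation}
where $\mu=\Gamma_{11}/G_{11}\in(0,2)$. The last equation holds because
$\ve/x_1=O(1/\delta)$, while
$(\Gamma_xx)_j-\Gamma_{j1}(\Gamma_xx)_1/\Gamma_{11}=O(\delta x_1)$.

\medskip
{\bf An attracting cycle}. Set $\delta=\tau=0$ and $s_2=-(1-\mu/2)$. The
first two equations in (\ref{sis}), which for $\mu=1$ are those of
\cite{mb86}, have the two-cycle $(\sigma_1,p)=\pm(1,-\mu/2)$. Their Jacobian
is the same at both points. Its characteristic polynomial is
\[
z^2-(2-3\mu/2)z+1-\mu/2 .
\]
The values at $z=1$ and $z=-1$ are $\mu>0$ and $4-2\mu>0$, and the constant
term lies in $(0,1)$. The cycle is therefore exponentially stable, and a
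suitable small neighborhood of it remains invariant under all sufficiently
small perturbations.

Start (\ref{sis}) on the cycle, with $|\sigma_i|=1$, with $s_j=0$ for
$j\geq3$, and with $\tau$ a small constant. For $t\leq c/\delta^2$, the $s_j$
change by $O(c)$. If $c$ is small, the solution thus stays near the cycle,
and $|x_1^+|\geq|x_1|/(2\delta)$ at each of these steps. The initial values
satisfy $|x|\leq C$ and $|k|\leq C/\delta^2$. Applying Lemma \ref{rest} with
$\delta^2$ a suitable multiple of $1/\Delta$, we obtain:

\begin{thm}\label{silow}
If $M=1$ and $n\geq2$, then $\ln\cE(\Delta)\geq c\Delta\ln\Delta$ for all
large $\Delta$.
\end{thm}

\subsection{Upper Bound for Second-Order Plants}
For $n=2$, a second function of the parameter error is nearly monotone, and
it improves Proposition \ref{upper}.

\begin{thm}\label{siup}
If $M=1$ and $n=2$, then $\ln\cE(\Delta)\leq C\Delta\ln\Delta$ for all large
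$\Delta$.
\end{thm}
\pf We always have $|\theta|\leq C\Delta$ and $|x^+|\leq C\Delta(1+|x|)$. It
is enough to bound $|x(t_1)|$ when $|x|\geq\Delta^6$ on $[t_0,t_1]$ and
$|x(t_0)|\leq C\Delta^7$. The function $V$ of Proposition \ref{upper} drops
by a fixed amount at each such step, so $t_1-t_0\leq C\Delta^2$.

Choose a basis with $\Gamma_x=I$, and put $\hat x=x/|x|$ and $a=k^T\hat x$.
On $[t_0,t_1]$,
\begin{equation}
\frac{x^+}{|x|}=A_m\hat x+b_ma+O(\Delta^{-5}),\qquad
k^+=k-\mu a\hat x+O(\Delta^{-5}),
\label{hom}
\end{equation}
where $\mu=1/(\hat x^TG_x\hat x)$ lies in a compact subset of $(0,2)$. Note
that $|k-\mu a\hat x|^2\leq|k|^2-ca^2$.

Let $t_2$ be the first time in $[t_0,t_1]$ at which $|k|<1$, or $t_2=t_1$ if
there is none. From $t_2$ to $t_1$, we have $\sum a^2\leq C$. In a norm for
which $A_m$ is a contraction, each step multiplies the norm of $x$ by at most
$\exp(Ca^2)$. Hence $|x(t_1)|\leq C|x(t_2)|$.

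For $t_0\leq t\leq t_2-2$, define
\[
d=\frac{a^2}{|k|}+\frac{(a^+)^2}{|k^+|}+\Delta^{-2}.
\]
Since $|k|-|k^+|\geq ca^2/|k|-O(\Delta^{-5})$, we have $\sum d\leq C\Delta$.

\medskip
{\bf A nearly monotone function}. Let $\ell(x)=\det[x,b_m]$ and
$q(x)=\det[x,A_mx]$. The product $\ell q$ is odd, so it has mean zero on the
unit circle. There is thus a smooth $2\pi$-periodic function $\phi$ with
$\phi'(\alpha)=-(\ell q)(-\sin\alpha,\cos\alpha)$. The function
$F(k)=|k|\,\phi(\arg k)$ satisfies $|\nabla F|\leq C$,
$|\nabla^2F|\leq C/|k|$, and
\[
\nabla F(k)^Tv=-\ell(v)q(v)\qquad\mbox{for both unit vectors } v\perp k.
\]
We claim that
\begin{equation}
F(k^+)-F(k)\leq-c\,q(\hat x)^2+Cd.
\label{second}
\end{equation}
If $|a|>|k|/4$, then $d\geq|k|/16\geq1/16$, and (\ref{second}) holds for a
large $C$.

Otherwise, $k$ and $k^+$ have comparable norms, and $\hat x$ is within
$C|a|/|k|$ of a unit vector orthogonal to $k$. Taylor's formula gives
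\[
F(k^+)-F(k)=\mu a\,\ell(\hat x)q(\hat x)+O(d).
\]
Similarly, $\hat x^+$ is within $C|a^+|/|k^+|$ of a unit vector orthogonal to
$k^+$. By (\ref{hom}), it follows that
$|\det[\hat x,\hat x^+]|\leq C\sqrt{d/|k|}$. We multiply this by
$|x^+|/|x|\leq C(1+\sqrt{d|k|})$, and obtain
\[
|q(\hat x)+a\ell(\hat x)|\leq C(\sqrt d+d).
\]
Hence $F(k^+)-F(k)\leq-\mu q^2+C|q|\sqrt d+Cd$, which implies
(\ref{second}).

\medskip
{\bf Counting the growth steps}. Summing (\ref{second}) gives
$\sum q(\hat x)^2\leq C\Delta$. The zeros of $q$ are the real eigenvectors of
$A_m$. In canonical coordinates they satisfy $|x_1|<|x_2|$, because $A_m$ is
stable. So there is $q_0>0$ such that $|q(\hat x^+)|\leq q_0$ implies
$|x_1^+|\leq|x_2^+|=|x_1|$. The norm $\max\{|x_1|,|x_2|\}$ can therefore
increase at no more than $C\Delta$ steps of $[t_0,t_2]$, each time by a
factor of at most $C\Delta$. \epf

\subsection{Application to the Filtered Direct Scheme}
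The direct scheme of \cite[Section 3.1]{t23} differs from (\ref{law}). It
filters the regressor, and it adapts an estimate $\rho$ of $1/k_2^*$.
Consider $n=1$, $A_m=0$, $b_m=k_2^*=1$, and $u=\theta^T\omega$ with
$\theta=[k_1,k_2]^T$. With gains $\gamma_1I$ and $\gamma$, the scheme is
\begin{equation}
\theta^+=\theta-\frac{\gamma_1(e+\rho\xi)\zeta}{1+|\zeta|^2+\xi^2},\qquad
\rho^+=\rho-\frac{\gamma(e+\rho\xi)\xi}{1+|\zeta|^2+\xi^2},
\label{tao}
\end{equation}
where $\zeta(t)=\omega(t-1)$ and $\xi(t)=(\theta(t)-\theta(t-1))^T\zeta(t)$,
and both are zero at $t=0$.

\begin{prop}\label{taoprop}
For fixed $\gamma_1,\gamma>0$ and all large $\Delta$, there are initial errors
of size $O(\Delta)$ in $(\theta,\rho)$ and a reference with $|r|\leq1$, for
which the scheme (\ref{tao}), started from rest, has
$\sup_t|e(t)|\geq\exp(c\Delta\ln\Delta)$.
\end{prop}
\pf Let $p=k_1-k_1^*$ and $h=\gamma_1/4$. Take $p(0)=h\Delta/4$,
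$k_2(0)=\Delta+1$ and $\rho(0)=\Delta$. Let $r(0)=1$ and $r(t)=0$ for
$t\geq2$, and leave $r(1)\in[-1,1]$ free. Then $x(1)=\Delta+1$,
$x(2)=(p(0)+r(1))x(1)$, and $x^+=px$ for $t\geq2$.

Put $v_t=\xi(t)/x(t-1)$. As $\xi(2)=-\gamma_1\Delta r(1)/2$, the range of
$v_2$ contains $[-h,h]$. For $t\geq2$,
\[
v_{t+1}=p(t+1)-p(t)
=-\gamma_1\frac{p(t-1)+O(1)+\rho(t)v_t}{1+v_t^2+O(x(t-1)^{-2})},
\qquad \rho^+-\rho=\frac{\gamma}{\gamma_1}v_tv_{t+1}.
\]
Suppose that $t\leq c\Delta$ and $|v_2|,\ldots,|v_t|\leq h$. For small $c$,
we then have $h\Delta/8\leq p\leq3h\Delta/8$ and $\rho\geq3\Delta/4$ up to
time $t$. Hence $v_t=h$ implies $v_{t+1}<-h$, and $v_t=-h$ implies
$v_{t+1}>h$.

By continuity and induction, there are nested intervals of values of $r(1)$,
on the $t$-th of which $|v_2|,\ldots,|v_t|\leq h$ and $v_t$ takes both values
$\pm h$. For $r(1)$ in the last interval, $|x|$ is multiplied by at least
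$h\Delta/8$ at each step $2\leq t\leq c\Delta$. \epf

\section{Transients of Multi-Input Multi-Output Systems}
We now show that with several inputs the bound of Proposition \ref{upper} is
attained. We first explain the mechanism on an example, and then develop it
for plants of any order.

\subsection{An Illustrative Example}
Let $A_m=\diag\{0,1/2\}$, $B_m=K_2^*=I$ and $\Gamma=G=I$. In (\ref{red}), put
$\beta=[1,\delta]^T$, $x=[\chi,\delta\eta]^T$ and $k=[p,s/\delta]^T$. Then
$\ve=p\chi+s\eta$, and
\[
\chi^+=\ve,\qquad \eta^+=\frac{\eta}{2}+\ve,\qquad
p^+=p-\frac{\chi\ve}{m^2},\qquad s^+=s-\delta^2\,\frac{\eta\ve}{m^2},
\]
with $m^2=1+\chi^2+\delta^2\eta^2$. The signal $\eta$ acts on the loop with
full strength, but its coefficient $s$ is adapted only at the rate
$\delta^2$.

Let $a=\ve/\chi$ and $g=\eta/\chi$. In the limit $\delta\to0$ and
$|\chi|\to\infty$, the parameter $s$ is constant, and
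\[
g^+=1+\frac{g}{2a},\qquad a^+=s(g^+-g).
\]
For $s=-v-1/4$ with $v\geq1$, this system has the two-cycle
\[
a=\pm\sqrt v,\qquad g=\frac{1\mp\alpha}{1+\alpha^2},\qquad
\mbox{where } \alpha=\frac{1}{2\sqrt v}.
\]
The Jacobian of the two-step map has the characteristic polynomial
$z^2+(1-D)z+D$, with $D=(1-\alpha^2)/4$. The cycle is thus exponentially
stable.

In each period, $|\chi|$ is multiplied by $v$, and $v$ decreases by
$\delta^2v/(v+1/4)$ to leading order. The initial values
\[
\tilde K_1^T(0)=\begin{bmatrix}3&-2.5/\delta\\3\delta&-2.5\end{bmatrix},
\qquad x(0)=Y\begin{bmatrix}1\\0.6\,\delta\end{bmatrix},
\]
with $Y$ a large constant, correspond to the cycle with $v=9/4$, and
$\Delta\sim2.5/\delta$. The solution follows the attracting cycles down to
$v=1$. Meanwhile, $\ln|x|$ increases by
\[
\frac{1+o(1)}{\delta^2}\int_1^{9/4}\Big(1+\frac1{4v}\Big)\ln v\,dv
=(0.105\ldots+o(1))\,\Delta^2 .
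\]

\subsection{Scaled Error Model}
For a general reference model, we use the following structure.
\begin{description}
\item[] {\bf Assumption (A3)}: $A_m$ has distinct eigenvalues, and
$(A_m,B_m\beta_0)$ is not controllable for some $\beta_0\neq0$.
\end{description}
Such a $\beta_0$ exists if $M\geq3$, or if $M=2$ and $A_m$ has a real
eigenvalue. Indeed, making $B_m\beta_0$ orthogonal to a left eigenvector
imposes at most two real linear conditions, and only one if the eigenvector
is real.

Let $\mathcal V$ be the controllable subspace of $(A_m,B_m\beta_0)$. Its
dimension $d$ satisfies $1\leq d<n$. We split $\R^n$ into $\mathcal V$ and
its $\Gamma_x$-orthogonal complement, so that
\[
A_m=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad
B_m\beta_0=\begin{bmatrix}b_1\\0\end{bmatrix},\qquad
\Gamma_x=\begin{bmatrix}\Gamma_1&0\\0&\Gamma_2\end{bmatrix}.
\]
Let $G_1$ be the leading $d\times d$ block of $G_x$. We take $(A_1,b_1)$ in
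canonical form, with characteristic polynomial $P_1$ and lower coefficient
vector $f$. The solutions of $\chi^+=A_1\chi+b_1\ve$ are then given by scalar
sequences $w$:
\begin{equation}
\chi_t=[w_t,\ldots,w_{t+d-1}]^T,\qquad
\ve_t=P_1(z)[w](t)=w_{t+d}+f^T\chi_t,
\label{flat}
\end{equation}
where $z$ is the advance operator.

Since $(A_m,B_m)$ is controllable and the eigenvalues are distinct, we can
choose $\beta_1$ such that $B_m\beta_1=[b_{12}^T,b_2^T]^T$ with $(A_2,b_2)$
controllable. Then $P_1(A_2)b_2\neq0$, and the pair
\begin{equation}
\bar A=\diag\{A_1,A_2\},\qquad \bar b=[b_1^T,b_2^T]^T
\label{pair}
\end{equation}
is controllable. With $\beta=\beta_0+\delta\beta_1$,
$x=[\chi^T,\delta\eta^T]^T$ and $k=[p^T,s^T/\delta]^T$, the system
(\ref{red}) becomes
\begin{equation}
\begin{aligned}
\chi^+&=A_1\chi+b_1\ve+\delta(A_{12}\eta+b_{12}\ve),&\qquad
p^+&=p-\Gamma_1\chi\ve/m^2,\\
\eta^+&=A_2\eta+b_2\ve,&
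s^+&=s-\delta^2\Gamma_2\eta\ve/m^2,
\end{aligned}
\label{scaled}
\end{equation}
where $\ve=p^T\chi+s^T\eta$. The {\it limit system} is (\ref{scaled}) with
$\delta=0$ and $m^2=\chi^TG_1\chi$. In it $s$ is constant, and the equations
are unchanged when $(\chi,\eta)$ is multiplied by a nonzero scalar.

\subsection{Growing Periodic Solutions}
For $\Lambda<-1$, let $\mathcal S_\Lambda$ be the $(d+1)$-dimensional space of
sequences with $w_{t+d+1}=\Lambda w_t$. We look for solutions of the limit
system with $w\in\mathcal S_\Lambda$ and with $p$ periodic. The update of $p$
sums to zero over a period exactly when
\begin{equation}
\Phi(w,\Lambda)=\sum_{t=0}^d\nu_t\chi_t=0,\qquad
\mbox{where } \nu_t=\frac{\ve_t}{\chi_t^TG_1\chi_t}.
\label{Phi}
\end{equation}
The value of $\Phi$ depends only on the line spanned by $w$. We regard $w$ as
a point of the projective space $\R P^d$ at which no $\chi_t$ vanishes.

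\begin{lem}\label{degree}
For every $\Lambda<-1$, equation (\ref{Phi}) has a solution. At every
solution, $\nu\neq0$ and the vectors $\chi_0,\ldots,\chi_d$ span $\R^d$.
\end{lem}
\pf Some $\chi_t$ vanishes only if $w$ has a single nonzero entry in each
period. There are $d+1$ such points in $\R P^d$. At each of them, exactly one
of $\chi_0,\ldots,\chi_d$ vanishes, and the corresponding $\ve_t$ does not.
Near that point, $y=\chi_t/\ve_t$ is a chart. In this chart
$\Phi=\iota(y)+g(y)$, where $\iota(y)=y/(y^TG_1y)$ is an inversion and $g$ is
smooth. We have
\[
\iota(\Phi)=\frac{y+(y^TG_1y)\,g}{1+2y^TG_1g+(y^TG_1y)(g^TG_1g)}
=y+O(|y|^2).
\]
Hence $\Phi(\cdot,\Lambda)$ extends to a smooth map from $\R P^d$ to the
sphere $\R^d\cup\{\infty\}$, and $\infty$ is a regular value with $d+1$
preimages.

If $d$ is even, this map has nonzero degree modulo $2$. If $d$ is odd, then
$\R P^d$ is orientable. The shift
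$(w_0,\ldots,w_d)\mapsto(w_1,\ldots,w_d,\Lambda w_0)$ has determinant
$(-1)^d\Lambda>0$, so it preserves orientation. It also leaves $\Phi$
unchanged and permutes the $d+1$ preimages cyclically. These preimages
therefore have the same sign, and the degree is $\pm(d+1)$. In both cases the
map is onto \cite{gp74}, so it takes the value $0$.

Since $P_1$ is stable and $|\Lambda|>1$, the operator $P_1(z)$ is invertible
on $\mathcal S_\Lambda$. Thus $\ve\neq0$ and $\nu\neq0$. If the $\chi_t$ did
not span $\R^d$, then $w$ would satisfy a linear recursion of order less than
$d$. By (\ref{flat}), we would have $\ve_t=a^T\chi_t$ for a constant vector
$a$. This gives $a^T\Phi=\sum\nu_t\ve_t>0$, which contradicts (\ref{Phi}).
\epf

We call $(A_m,\beta_0)$ {\it regular} if $0$ is a regular value of $\Phi$ as
a function of $(w,\Lambda)$ with $\Lambda<-1$. This property involves only
$f$ and $G_1$.

\begin{lem}\label{generic}
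For fixed $G_1$, regularity holds for almost every $f$ for which $P_1$ is
stable. If $d=1$, it holds for every such $f$.
\end{lem}
\pf At every zero of $\Phi$, the matrix
$\partial\Phi/\partial f=\sum\chi_t\chi_t^T/(\chi_t^TG_1\chi_t)$ is invertible
by Lemma \ref{degree}. The first claim follows from the parametric
transversality theorem \cite{gp74}. For $d=1$, the ratios $a_t=\ve_t/\chi_t$,
$t=0,1$, are coordinates for $(w,\Lambda)$, and $\Phi=(a_0+a_1)/G_1$. \epf

We now choose $p$ and $s$ so that the closed loop generates such a sequence.

\begin{lem}\label{orbit}
If $(A_m,\beta_0)$ is regular, then for some $s=s^*$ the limit system has a
solution with all $\chi_t\neq0$ and
\[
(\chi_{d+1},\eta_{d+1})=\Lambda(\chi_0,\eta_0),\qquad p_{d+1}=p_0,\qquad
\Lambda<-4.
\]
The solution can be chosen so that $1$ is not an eigenvalue of the Jacobian of
the $(d+1)$-step map, acting on $p$ and on the direction of $(\chi,\eta)$.
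\end{lem}
\pf Take a solution of (\ref{Phi}). Let $\eta_t$ be the unique solution of
$\eta^+=A_2\eta+b_2\ve$ with $\eta_{t+d+1}=\Lambda\eta_t$. Fix $\bar s$ with
$\bar s^TP_1(A_2)b_2=1$, and put $s=\sigma\bar s$. The adaptive law gives
$p_t=p_0-\Gamma_1\sum_{j<t}\nu_j\chi_j$. So we have a solution of the limit
system if $(p_0,\sigma)$ satisfies the $d+1$ linear equations
\begin{equation}
p_0^T\chi_t+\sigma\,\bar s^T\eta_t
=\ve_t+\chi_t^T\Gamma_1\sum_{j<t}\nu_j\chi_j,\qquad t=0,\ldots,d.
\label{close}
\end{equation}

{\bf Solvability}. The vector $(P_1(z)I-P_1(A_2))(zI-A_2)^{-1}b_2$ is a
polynomial in $z$ of degree at most $d-1$. Applied to $w$, it gives $L\chi_t$
for a constant matrix $L$. The signal $\bar\eta_t=\eta_t-L\chi_t$ then
satisfies $\bar\eta^+=A_2\bar\eta+P_1(A_2)b_2w$. Iterating over one period,
\[
(\Lambda I-A_2^{d+1})\bar\eta_t=\sum_{j=0}^dA_2^{d-j}P_1(A_2)b_2\,w_{t+j}.
\]
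We multiply by $\nu_t$ and sum over $t$. By (\ref{flat}) and (\ref{Phi}),
only the term $j=d$ remains, and
\begin{equation}
\sum_t\nu_t\eta_t=(\Lambda I-A_2^{d+1})^{-1}P_1(A_2)b_2\sum_t\nu_t\ve_t .
\label{eta}
\end{equation}
Here $\sum\nu_t\ve_t=\sum\nu_t^2\,\chi_t^TG_1\chi_t>0$. Thus
\[
\sum_t\nu_t\,\bar s^T\eta_t
=\Lambda^{-1}\big(1+O(\Lambda^{-1})\big)\sum_t\nu_t\ve_t,
\]
which is nonzero for $\Lambda<-\Lambda_0$, with some $\Lambda_0\geq4$. By
Lemma \ref{degree}, the multiples of $\nu$ are the only linear relations
among the $\chi_t$. The coefficient matrix of (\ref{close}) is therefore
invertible.

Multiplying (\ref{close}) by $\nu_t$, summing, and using (\ref{Phi}) again,
we find
\[
\sigma\sum_t\nu_t\,\bar s^T\eta_t
=\sum_t\nu_t^2\,\chi_t^T\big(G_1-\tfrac12\Gamma_1\big)\chi_t .
\]
Since $\Gamma_1<2G_1$, this gives $|\sigma|\geq c|\Lambda|$.

\medskip
{\bf Nondegeneracy}. By regularity, the solutions of (\ref{Phi}) with
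$\Lambda<-\Lambda_0$ form a smooth curve $\mathcal C$. It is semialgebraic,
so it has finitely many components \cite{bcr98}. By Lemma \ref{degree} and
the last estimate, the smooth function $\sigma$ is unbounded on $\mathcal C$.
We can thus choose a point of $\mathcal C$ at which the derivative of
$\sigma$ along $\mathcal C$ is nonzero. We let $s^*=\sigma\bar s$ at this
point.

Consider a tangent vector $(\dot y,\dot p_0)$ which is fixed by the Jacobian,
where $y=[\chi_0^T,\eta_0^T]^T$. This means that the induced variations of
$(\chi,\eta)$ and $p$ after one period are $\Lambda\dot y+\dot\Lambda y$, for
some $\dot\Lambda$, and $\dot p_0$. Let $\dot\ve_t$ be the induced variations
of $\ve_t$. Then $(\dot y,\dot\ve,\dot\Lambda)$ satisfies the linearization
of
\[
(\Lambda I-\bar A^{d+1})y=\sum_{t=0}^d\bar A^{d-t}\bar b\,\ve_t,
\]
which is the relation that determines $\chi$, $\eta$ and $w$ from
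$(\ve,\Lambda)$. Hence the variation solves the linearizations of (\ref{Phi})
and (\ref{close}), with $\dot\sigma=0$.

By the first of these, $(\dot w,\dot\Lambda)$ is tangent to $\mathcal C$. By
the second, and the invertibility proved above, $(\dot p_0,\dot\sigma)$ is
the derivative of $(p_0,\sigma)$ along this tangent. As $\dot\sigma=0$, the
tangent is zero. So $\dot p_0=0$, and $\dot y$ is a multiple of $y$, which
does not change the direction of $y$. \epf

\subsection{Persistence Analysis}
The solution in Lemma \ref{orbit} may be unstable or nonhyperbolic. We show
that some solution of (\ref{scaled}) still follows it for a time of order
$\delta^{-2}$. The first half of the proof is the exponential estimate of
\cite{n87}, \cite{b95}, which we include for completeness. The variable
$\tau$ will represent the constant term of $m^2$.

\begin{lem}\label{slow}
Consider the system
\begin{equation}
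v^+=F(v,s,\tau,\delta),\qquad s^+=s+\delta^2E(v,s,\tau,\delta),\qquad
\tau^+=\lambda(v,s,\tau,\delta)\,\tau,
\label{sf}
\end{equation}
where $F$, $E$ and $\lambda$ are real analytic near the origin. Suppose that
$F(0)=0$, that $0<\lambda(0)<1$, and that $1$ is not an eigenvalue of
$J=\partial_vF(0)$. Then, for every neighborhood of the origin, there is
$c>0$ with the following property. For all small $\delta>0$, some solution
with $\tau(0)\geq c$ stays in that neighborhood for
$\lfloor c/\delta^2\rfloor$ steps.
\end{lem}
\pf {\bf A solution with $\tau=0$}. We suppress the arguments $\tau$ and
$\delta$. Write $F=Jv+R(v,s)$ and $L=|(I-J)^{-1}|$. Choose $\varrho\leq1$
small, and then $\varrho_1\leq\varrho$ and $\delta$ small, so that
\[
L|\partial_vR|\leq1/4,\qquad L|R(0,s)|\leq\varrho/4
\]
for complex $|v|\leq\varrho$ and $|s|\leq\varrho_1$. Let $C_1$ bound $E$ and
$\partial_vE$ there, and let $K=2C_1+16LC_1$.

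On the complex balls $\mathcal B_i=\{|s|<\varrho_1-iK\delta^2\}$, define
holomorphic functions $\varphi_i$ by $\varphi_0=0$ and
\[
(I-J)\varphi_{i+1}(s)=R(\varphi_i(s),s)+\varphi_i(s)
-\varphi_i\big(s+\delta^2E(\varphi_i(s),s)\big).
\]
They are real for real $s$. Let $d_i$ be the supremum of
$|\varphi_{i+1}-\varphi_i|$ on $\mathcal B_{i+1}$, so that
$d_0\leq\varrho/4$. Points within $C_1\delta^2$ of $\mathcal B_{i+1}$ are at
distance at least $K\delta^2/2$ from the boundary of $\mathcal B_i$. Cauchy's
estimate, applied to $\varphi_i-\varphi_{i-1}$ and to $\varphi_{i-1}$, gives
inductively
\[
d_i\leq\Big(\frac14+\frac{2LC_1}{K}+\frac{2LC_1\varrho}{K}\Big)d_{i-1}
\leq\frac{d_{i-1}}2,\qquad |\varphi_{i+1}|\leq\frac\varrho2 .
\]
Take $i=\lfloor\varrho_1/(2K\delta^2)\rfloor-1$ and $\varphi=\varphi_i$. For
$|s|<\varrho_1/2$,
\[
\big|F(\varphi,s)-\varphi(s+\delta^2E(\varphi,s))\big|
=|(I-J)(\varphi_{i+1}-\varphi_i)|\leq C2^{-i}.
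\]

Define $s_0=0$ and $s_{j+1}=s_j+\delta^2E(\varphi(s_j),s_j)$, and let
$N=\lfloor c/\delta^2\rfloor$. For small $c$, we have $|s_j|\leq\varrho_1/4$
when $j\leq N$. The true solution which starts at $(\varphi(0),0)$ differs
from $(\varphi(s_j),s_j)$ by at most $CC_2^{\,j}2^{-i}$, where $C_2\geq2$ is
a Lipschitz constant of (\ref{sf}). For small $c$, this tends to zero with
$\delta$, uniformly in $j\leq N$. We have thus found a real solution with
$\tau=0$ and $|v|,|s|\leq\varrho$ for $N$ steps.

\medskip
{\bf A solution with $\tau>0$}. Let $\mathcal J$ be the Jacobian of
(\ref{sf}) with respect to $(v,s,\tau)$ at the origin, for $\delta=0$. A
deviation $h_j$ from the above solution satisfies
$h_{j+1}=\mathcal Jh_j+R_j(h_j)$ with $R_j(0)=0$. On $|h|\leq\varrho$, the
$R_j$ have a common Lipschitz constant $\ell=O(\varrho+\delta)$.

Choose $\alpha\in(\lambda(0),1)$ which is not the modulus of an eigenvalue of
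$\mathcal J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the
moduli below and above $\alpha$. The coordinate $\tau$ is a left eigenvector
of $\mathcal J$ for $\lambda(0)$, so it vanishes on the range of $\Pi_+$.
Hence some $\bar h$ in the range of $\Pi_-$ has $\tau$-component $1$.

For $0\leq j\leq N$, consider the Lyapunov--Perron equation
\[
h_j=\tau_0\mathcal J^j\bar h+\sum_{l<j}\mathcal J^{j-1-l}\Pi_-R_l(h_l)
-\sum_{l=j}^{N-1}\mathcal J^{j-1-l}\Pi_+R_l(h_l),
\]
where the negative powers act on the range of $\Pi_+$. In the norm
$\max_j\alpha^{-j}|h_j|$, the right side has Lipschitz constant $C\ell$, with
$C$ independent of $N$. Take $\varrho$ small, and let $\tau_0$ be a small
multiple of $\varrho$. The contraction principle gives a solution with
$|h_j|\leq C\tau_0\leq\varrho$ and
$|h_0-\tau_0\bar h|\leq C\ell\tau_0\leq\tau_0/2$. It satisfies the deviation
equation, and it has $\tau(0)\geq\tau_0/2$. As $\varrho$ is arbitrarily
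small, the lemma follows. \epf

\subsection{The Worst-Case Transient}
Fix a controllable pair $(A_0,B_m)$. By Assumption (A1), the reference
matrices available for a given plant lie in an affine space of the form
$\mathcal A=\{A_0+B_mK:\ K\in\R^{M\times n}\}$. We can now establish the main
result.

\begin{thm}\label{main}
Let $M\geq2$ and $G>0$. There is a proper algebraic subset
$\mathcal Z\subset\mathcal A$ with the following property. Let
$A_m\in\mathcal A\setminus\mathcal Z$ be stable, with a real eigenvalue if
$M=2$. Let $0<\Gamma<2G$, and let the plant satisfy (A1) and (A2) with $H$ a
multiple of $I$. Then the adaptive law (\ref{law}) has
\begin{equation}
\exp(c\Delta^2)\leq\cE(\Delta)\leq\exp(C\Delta^2)\qquad
\mbox{for all large } \Delta.
\label{sharp}
\end{equation}
The lower bound is also reached with $r=0$, $K_2(0)=K_2^*$ and
$|x(0)|\leq C$. The condition $A_m\notin\mathcal Z$ is not needed if $A_m$
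has distinct eigenvalues and a real eigenvector in the range of $B_m$.
\end{thm}
\pf The upper bound is Proposition \ref{upper}. For the lower bound, suppose
first that (A3) holds with $(A_m,\beta_0)$ regular. Take the solution in
Lemma \ref{orbit}, and a linear functional $\pi$ with $\pi(\chi_0,\eta_0)=1$.

Let $v$ be the deviation of $((\chi,\eta)/\pi,p)$ from its value on this
solution. Let $\tau=\pi^{-2}$, and move the origin of $s$ to $s^*$. In these
variables, the $(d+1)$-step map of (\ref{scaled}) has the form (\ref{sf}),
with $\lambda(0)=\Lambda^{-2}$. It is rational, and it is analytic near the
origin because all $\chi_t\neq0$. By Lemma \ref{orbit}, the hypotheses of
Lemma \ref{slow} hold.

We apply Lemma \ref{slow} in a bounded neighborhood in which $|\pi|$ at least
doubles in each period and $|\chi|\geq c|\pi|$. This gives a solution of
(\ref{red}) with
\[
|(\chi(0),\eta(0))|\leq C,\qquad |k(0)|\leq C/\delta,\qquad
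\sup_t|x(t)|\geq c\,2^{c/\delta^2}.
\]
With $\delta$ a suitable multiple of $1/\Delta$, this proves the statement
for $r=0$.

As $\delta\to0$, the pair which governs $(\chi,\eta)$ in (\ref{scaled}) tends
to the controllable pair (\ref{pair}). The above initial state is therefore
reachable in $n$ steps, with inputs bounded independently of $\delta$. Lemma
\ref{rest} starts the solution from rest, with
$|\tilde\Theta(0)|\leq C/\delta$. Since $x_m$ is bounded, (\ref{sharp})
follows.

If $B_m\beta_0$ is an eigenvector of $A_m$, then $d=1$, and regularity holds
by Lemma \ref{generic}. This proves the last statement of the theorem.

It remains to construct $\mathcal Z$. Let $\mathcal O$ be the set of stable
matrices in $\mathcal A$ which have distinct eigenvalues, one of them real if
$M=2$. This set is open, and each of its elements satisfies (A3). Let
$\mathcal O_0\subset\mathcal O$ consist of the matrices which have a regular
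$\beta_0$. By the Tarski--Seidenberg theorem, both sets are semialgebraic.

Replacing $A_m$ by $A_m+B_m\beta_0a^T$ leaves $\mathcal V$, its canonical
basis and $G_1$ unchanged, and it changes $f$ arbitrarily as $a$ varies. By
Lemma \ref{generic}, $\mathcal O_0$ is thus dense in $\mathcal O$. The
semialgebraic set $\mathcal O\setminus\mathcal O_0$ has empty interior, so it
lies in a proper algebraic subset of $\mathcal A$ \cite{bcr98}. The matrices
with a repeated eigenvalue also form a proper algebraic subset, by pole
placement. We let $\mathcal Z$ be the union of the two. \epf

\subsection{Application to the Lyapunov Method}
A Lyapunov function bounds the transient, so the lower bounds restrict every
Lyapunov function of the adaptive system, whatever its form.

\begin{cor}\label{lyap}
Let $V(e,\tilde\Theta)$ be nonincreasing along all solutions of
(\ref{err})--(\ref{law}) which start from rest and have $|r|\leq1$.

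(i) Under the hypotheses of Theorem \ref{silow} or Theorem \ref{main}, $V$
cannot be a radially unbounded continuous semialgebraic function. In
particular, it cannot be a radially unbounded polynomial.

(ii) Under the hypotheses of Theorem \ref{main}, suppose that
$V(0,\tilde\Theta)\leq C|\tilde\Theta|^2$ and
$V(e,\tilde\Theta)\geq\alpha(|e|)$, with $\alpha$ increasing. Then
$\alpha(y)=O(\ln y)$ as $y\to\infty$.
\end{cor}
\pf Let $V_\Delta$ be the supremum of $V(0,\tilde\Theta)$ over
$|\tilde\Theta|\leq\Delta$. Then $\cE(\Delta)$ is at most the supremum of
$|e|$ on the set $\{V\leq V_\Delta\}$. For a function as in (i), this
supremum is a finite semialgebraic function of $\Delta$. It is therefore
bounded by a polynomial \cite{bcr98}, which contradicts the lower bounds. In
(ii), Theorem \ref{main} gives $\alpha(\exp(c\Delta^2))\leq C\Delta^2$. \epf

\section{Concluding Remarks}
We have determined the order of the worst-case transient of the normalized
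gradient state tracking law in two settings. Its logarithm is of order
$\Delta^2$ for the generic multi-input systems of Theorem \ref{main}, and of
order $\Delta\ln\Delta$ for all controllable second-order single-input
systems. These transients need no noise and no modeling error. They explain
why the continuous-time Lyapunov analysis has no polynomial counterpart for
this law: the performance which such a function would certify does not hold.

Several cases remain open. For single-input plants with $n\geq3$, we have
shown only that $\ln\cE(\Delta)$ lies between $c\Delta\ln\Delta$ and
$C\Delta^2$. Theorem \ref{main} does not settle two-input models without a
real eigenvalue, general models in $\mathcal Z$, or a nonscalar $H$. For the
filtered schemes of \cite{t23}, we have proved only the lower bound of
Proposition \ref{taoprop}.

\begin{thebibliography}{99}
\bibitem{ab05} S. Akhtar and D. S. Bernstein, ``Lyapunov-stable discrete-time
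model reference adaptive control,'' {\it Proc. American Control Conference},
2005.

\bibitem{b95} C. Baesens, ``Gevrey series and dynamic bifurcations for
analytic slow-fast mappings,'' {\it Nonlinearity}, vol. 8, 1995.

\bibitem{bcr98} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic
Geometry}, Springer, 1998.

\bibitem{bm26} M. Boveiri and P. Mohajerin Esfahani, ``Discrete-time adaptive
control in high dimensions: near dimension-free performance via mirror
descent,'' arXiv:2608.02256, 2026.

\bibitem{ch21} X. Chen and E. Hazan, ``Black-box control for linear dynamical
systems,'' {\it Proc. Conference on Learning Theory}, 2021.

\bibitem{grc80} G. C. Goodwin, P. J. Ramadge and P. E. Caines,
``Discrete-time multivariable adaptive control,'' {\it IEEE Trans. Automatic
Control}, vol. 25, 1980.

\bibitem{gs84} G. C. Goodwin and K. S. Sin, {\it Adaptive Filtering
Prediction and Control}, Prentice-Hall, 1984.

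\bibitem{gp74} V. Guillemin and A. Pollack, {\it Differential Topology},
Prentice-Hall, 1974.

\bibitem{j89} R. Johansson, ``Global Lyapunov stability and exponential
convergence of direct adaptive control,'' {\it Int. J. Control}, vol. 50,
1989.

\bibitem{mb86} I. M. Y. Mareels and R. R. Bitmead, ``Non-linear dynamics in
adaptive control: chaotic and periodic stabilization,'' {\it Automatica},
vol. 22, 1986.

\bibitem{na89} K. S. Narendra and A. M. Annaswamy, {\it Stable Adaptive
Systems}, Prentice-Hall, 1989.

\bibitem{n87} A. I. Neishtadt, ``Persistence of stability loss for dynamical
bifurcations, I,'' {\it Differential Equations}, vol. 23, 1987.

\bibitem{sm21} M. T. Shahab and D. E. Miller, ``Model reference adaptive
control with linear-like closed-loop behavior,'' arXiv:2109.10611, 2021.

\bibitem{t03} G. Tao, {\it Adaptive Control Design and Analysis}, Wiley,
2003.

\bibitem{t23} G. Tao, ``Discrete-time adaptive state tracking control schemes
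using gradient algorithms,'' arXiv:2308.02484, 2023.
\end{thebibliography}
\end{document}
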